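\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx,enumitem,microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\setlist{topsep=4pt,itemsep=3pt,parsep=0pt,leftmargin=*}

\title{Few Ingresses Mean Few Rounds:\\
Nearly Tight Bounds for Relaxed Loop-Free\\ Updates of Routing Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of $n$ routers must change from one routing tree to another in
asynchronous rounds. Traffic enters at $k$ ingress routers, and relaxed loop
freedom requires that no ingress ever reaches a forwarding loop. Two extreme
cases are well known: $O(\log n)$ rounds suffice for one ingress, and
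$\Omega(n)$ rounds can be necessary when every router is an ingress. We bound
the worst-case number of rounds for every $1\le k<n$. Some instances need
$\Omega(k\log n/\log(k+1))$ rounds, and a deterministic polynomial-time
algorithm always finds a schedule with $O(k\log n)$ rounds. For
$k\ge\log^5 n$, a randomized algorithm matches the lower bound. The bounds are
thus tight for constant $k$ and for all $k\ge\log^5 n$, and they are within a
factor $O(\log\log n)$ in between.
\end{abstract}

\section{Introduction}\label{sec:intro}

We consider the migration of a network between two routing trees toward the
same destination. Every router swaps its old next hop for its new one, once.
A controller issues these swaps in rounds and has no control over their order
within a round. Mixed states may contain loops, so the rounds must be chosen
with care~\cite{MW13,FSV19}. The basic question is how many rounds a migration
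can require.

The answer depends on which loops are forbidden. \emph{Strong} loop freedom
forbids all of them. It can force $\Omega(n)$ rounds on $n$
routers~\cite{LMS15,FLMS18}, and Foerster~\cite{Foerster26} recently showed
that even two-round feasibility is NP-complete for trees. \emph{Relaxed} loop
freedom forbids only the loops that entering traffic can reach. Ludwig,
Marcinkowski, and Schmid~\cite{LMS15} proved that $O(\log n)$ rounds then
suffice for a single source--destination route.

A routing tree, however, usually serves several ingresses. Their routes share
forwarding rules, so they cannot be scheduled independently: an update that is
safe for one ingress may send another into a loop. Foerster points out that his
result does not cover trees under a chosen-ingress
requirement~\cite[Section~4]{Foerster26}. We study this requirement for an
arbitrary set of ingresses. Does the benefit of relaxation survive a second
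ingress, and how does it decline as more are added?

Let $R(n,k)$ be the least number of rounds that suffices for every pair of
routing trees with at most $n$ routers and every set of at most $k$ ingresses,
under relaxed loop freedom. Logarithms are to base two.

\begin{theorem}\label{thm:main}
Let $1\le k<n$.
\begin{enumerate}[label=(\alph*)]
\item $\displaystyle R(n,k)\ge\frac{k\log n}{12\log(k+1)}$.
\item $R(n,k)\le 8k\lceil\log n\rceil+1$. A schedule within this bound can be
computed in deterministic polynomial time.
\item If $k\ge(\log n)^5$, then
$\displaystyle R(n,k)=O\Bigl(\frac{k\log n}{\log(k+1)}\Bigr)$. A schedule
within this bound can be computed in expected polynomial time.
\end{enumerate}
\end{theorem}

Thus $R(n,k)=\Theta(k\log n/\log(k+1))$ for constant $k$ and for all
$k\ge(\log n)^5$. For the other values of $k$, parts~(a) and~(b) differ by a
factor $O(\log\log n)$, and we do not close this gap. To our knowledge, no
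sublinear upper bound was previously known even for two ingresses.

The lower bound uses a ring on which the old and new rules are two different
rotations. Under about $\log n/\log(k+1)$ different labelings of the ring, the
update reverses the direction of all $k$ routes. A safe round can perform only
one of these reversals. The first upper bound removes half of the outstanding
updates in $O(k)$ rounds. The second tracks a different measure of progress and
reduces it by a factor $k^{\Omega(1)}$ in the same number of rounds.

Section~\ref{sec:model} fixes the model. Sections~\ref{sec:lower},
\ref{sec:halving}, and~\ref{sec:fast} prove parts~(a), (b), and~(c).
Section~\ref{sec:related} draws consequences and places the result among
related models.

\section{Model and Residual Instances}\label{sec:model}

We use the tree model of~\cite{FW16,Foerster26} together with the relaxed
safety condition of~\cite{LMS15}, imposed at every ingress.

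\paragraph{Forwarding states.}
An instance consists of a router set $V$, a destination $d\in V$, a set
$S\subseteq U=V\setminus\{d\}$ of at most $k$ \emph{ingresses}, and old and new
successor functions $f_0,f_1\colon U\to V$. Each function defines a spanning
tree directed toward $d$. In \emph{state} $Z\subseteq U$, the routers of $Z$ use
$f_1$ and the others use $f_0$. We write $F(Z)$ for the resulting graph. The
\emph{route} of an ingress is the walk that starts there and follows $F(Z)$.
A state is \emph{safe} if all routes reach $d$.

\paragraph{Asynchronous rounds.}
A round that starts in state $Z$ and updates $Q\subseteq U\setminus Z$ is
\emph{safe} if $Z\cup T$ is safe for every $T\subseteq Q$. A \emph{safe
schedule} leads from $\varnothing$ to $U$ by safe rounds. The case $S=U$ is
strong loop freedom. The next lemma adapts one direction of the union criterion
in~\cite{Foerster26}.

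\begin{lemma}[Union test]\label{lem:union}
The routes before and after a safe round have an acyclic union.
\end{lemma}
\begin{proof}
Suppose that the union contains a simple cycle. Add a shortest path in the
union from an ingress to this cycle. The resulting subgraph has one outgoing
edge at each of its routers, and this edge is installed before or after the
round. Some partial completion of the round installs all these edges at once.
That state is unsafe.
\end{proof}

\paragraph{Deleting updated routers.}
Suppose that $F(Z)$ is acyclic, and call the routers of $U\setminus Z$
\emph{pending}. For $x\in V$, let $[x]$ be the first router on the new path
from $x$, including $x$, that is pending or equal to $d$. The \emph{residual
instance} consists of the pending routers and $d$. The successors of $v$ are
$[f_0(v)]$ and $[f_1(v)]$, and the ingresses are the routers $[s]\ne d$ with
$s\in S$.

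Both successor functions again define trees. In every later state, the residual
routes are the true routes with the routers of $Z$ skipped. A safe schedule for
the residual instance therefore completes the update safely. We may thus regard
updating a router as \emph{deleting} it and redirecting its incoming edges along
its new edge, as in~\cite{LMS15}. Our algorithms always refer to the current
residual instance. Note that deletions turn a path of the new tree into a
possibly empty path of the new tree.

\begin{lemma}[Trimming]\label{lem:trim}
The set of all pending routers that lie on no route can be deleted in one safe
round. This changes neither the ingresses nor the old successors of the
remaining routers.
\end{lemma}
\begin{proof}
No route changes during the round. Afterwards, every updated router follows new
edges until it reaches a route or $d$, so the state is acyclic. The old
successor of a remaining router lies on a route and is not deleted.
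\end{proof}

\paragraph{Segments.}
An instance is \emph{trimmed} if every pending router lies on a route.
A \emph{terminal} is a pending router that is an ingress or has at least two old
predecessors. In a trimmed instance all leaves of the old tree are ingresses,
so there are fewer than $2k$ terminals. The \emph{segment} of a terminal is the
old path that starts there and stops just before the next terminal or $d$. The
segments partition the pending routers.

\section{The Lower Bound}\label{sec:lower}

\subsection{Proof Overview}

\paragraph{Reversing a ring.}
Take the routers $\mathbb Z_{k+1}$ with $d=0$, $f_0(v)=v+1$, and $f_1(v)=v-1$,
and make every other router an ingress. For $1\le v<k$, router $v$ must update
in an earlier round than $v+1$, since otherwise they can form a loop. This
familiar example~\cite{LMS15} needs $k$ rounds.

\paragraph{Many reversals in one instance.}
Now let the new rule be an arbitrary rotation of a larger ring. Multiplying all
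labels by a suitable number makes the old rule a step $+\alpha$ and the new rule
a step $-\beta$, with $\alpha\beta$ small compared with the ring. In these
labels, the update again reverses every route. We choose the rotation so that
there are many such multipliers, and so that the ingresses are evenly spaced
under all of them.

\subsection{Construction of the Two Routing Trees}

Fix $k,m\ge1$, put $K=7(k+1)$, and define
\[
 u_0=0,\qquad u_1=1,\qquad u_{j+1}=Ku_j-u_{j-1}.
\]
By induction, $(K-1)u_j\le u_{j+1}\le Ku_j$ for $j\ge1$, and consecutive terms
are coprime. Since $u_{j+1}\equiv-u_{j-1}\pmod K$, the terms of even index are
divisible by $K$ and those of odd index are congruent to $\pm1$.

Let $\nu=u_{2m}\le K^{2m-1}$ and $\Delta=\nu/(k+1)$. The instance is
\[
 V=\mathbb Z_\nu,\quad d=0,\quad f_0(v)=v+1,\quad f_1(v)=v-u_{2m-1},\quad
 S=\{\Delta,2\Delta,\ldots,k\Delta\}.
\]
Both steps are coprime to $\nu$. Hence both trees are Hamiltonian paths ending
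at $d$.

\paragraph{Running example.}
For $k=1$ and $m=2$, the sequence is $0,1,14,195,2716$. The rules are $+1$ and
$-195$ modulo $2716$. After multiplying all labels by $195$, they become $+195$
and $-1$. The ingress has label $1358$ in both cases.

\paragraph{Lifts.}
Map a point $(x,y)\in\mathbb Z^2$ to the router $p(x,y)=x-u_{2m-1}y\bmod\nu$.
A walk along old and new edges \emph{lifts} to a lattice path, in which an old
edge increases $x$ by one and a new edge increases $y$ by one. The lift may
start at any preimage of the first router.

The vectors $\gamma_j=(u_{2m-j},u_j)$, $0\le j\le2m$, satisfy
$\gamma_{j+1}=K\gamma_j-\gamma_{j-1}$. We have $p(\gamma_0)=p(\gamma_1)=0$, so
$p(\gamma_j)=0$ for all $j$. The recurrence also shows that
$\det(\gamma_{j-1},\gamma_j)$ does not depend on $j$. Therefore, for
$1\le j<2m$,
\begin{equation}\label{eq:det}
 \nu=u_ju_{2m-j+1}-u_{j-1}u_{2m-j}\ge(K-2)\,u_ju_{2m-j}.
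\end{equation}

\paragraph{Heights.}
A \emph{scale} is one of the $m$ odd numbers $j<2m$. At scale $j$, write
$\alpha=u_j$ and $\beta=u_{2m-j}$, and give the point $(x,y)$ the \emph{height}
\[
 \varphi_j(x,y)=\alpha x-\beta y.
\]
We use three facts.
\begin{enumerate}[label=(H\arabic*)]
\item The preimages of a router $v$ have exactly the heights congruent to
$\alpha v$ modulo $\nu$. Indeed, $p(\gamma_j)=0$ gives
$\varphi_j(z)\equiv\alpha\,p(z)$, and $\varphi_j(\gamma_{j-1})=\nu$
by~\eqref{eq:det}.
\item Translation by $\gamma_j=(\beta,\alpha)$ preserves routers and heights.
\item $\Delta\ge6\alpha\beta$. This follows from~\eqref{eq:det} and
$K-2\ge6(k+1)$.
\end{enumerate}

\subsection{Opposite Walks Form a Cycle}

\begin{lemma}\label{lem:cross}
Fix a scale and a number $A$. Suppose that a lift of a walk $P$ goes from height
at most $A$ to height at least $A+\Delta$, and that a lift of a walk $P'$ goes
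from height at least $A+\Delta$ to height at most $A$. Then $P\cup P'$ contains
a directed cycle.
\end{lemma}
\begin{proof}
Consider a strip of heights $[B,B']\subseteq[A,A+\Delta]$ with
$B'=B+2\alpha\beta$. The \emph{rising piece} of the lift of $P$ ends at its first
point of height at least $B'$, and starts at the last earlier point of height at
most $B$. Define the \emph{falling piece} of the lift of $P'$ symmetrically. All
inner points of both pieces have heights strictly between $B$ and $B'$. We first
show that the pieces visit a common router.

Call $x+y$ the \emph{time} of $(x,y)$. Every edge advances time by one. The
rising piece has at least $2\beta$ edges and the falling piece has at least
$2\alpha$. Hence there are at least $2\alpha+2\beta-1\ge\alpha+\beta$ consecutive
time offsets at which they would share two or more times. By~(H2), we may shift
the falling piece in time by any multiple of $\alpha+\beta$. So assume that the
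pieces share at least two times.

At the first common time, one piece is at its first point and neither is at its
last. The rising piece is then strictly lower. At the last common time it is
strictly higher, by the symmetric argument. Height equals
$\alpha(x+y)-(\alpha+\beta)y$, so the difference of the two $y$-coordinates
changes sign. It changes by at most one per time step and therefore vanishes at
some time. The pieces meet at that time.

Apply this to the strips $[A,A+2\alpha\beta]$ and
$[A+\Delta-2\alpha\beta,A+\Delta]$, obtaining common routers $v$ and $w$.
By~(H3) the strips are at least $2\alpha\beta$ apart, whereas one edge changes
the height by at most $\alpha\beta$. Thus $P$ finishes its lower piece strictly
before it starts its upper piece, and $P'$ does the opposite. Following $P$ from
$v$ to $w$ and $P'$ from $w$ to $v$ gives a closed walk of positive length.
\end{proof}

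\subsection{One Reversal per Round}

Fix a scale $j$. Since $u_j\equiv\pm1\pmod{k+1}$, fact~(H1) lets us lift the $k$
ingresses to the heights $\Delta,2\Delta,\ldots,k\Delta$, in some order. Call
these their \emph{standard heights}.

In a safe state, lift the route of an ingress $s$ from its standard height. The
route ends at $d$, so the lift ends at a multiple of $\nu$. We say that $s$
\emph{rises} at scale $j$ if the final height is at least $\nu$, and that it
\emph{falls} if the final height is at most $0$. The pair $(s,j)$ \emph{turns} in
a round if $s$ rises at scale $j$ before the round and falls after it.

\begin{lemma}\label{lem:turn}
At most one pair turns in a safe round.
\end{lemma}
\begin{proof}
Suppose that distinct pairs $(s,j)$ and $(s',j')$ turn. Name them so that either
$j<j'$, or $j=j'$ and $s$ has the lower standard height. Let $P$ be the route of
$s$ before the round and $P'$ the route of $s'$ after it. We show that
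Lemma~\ref{lem:cross} applies at scale $j'$, contrary to Lemma~\ref{lem:union}.

If $j=j'$, let $A$ be the standard height of $s$. Then $P$ goes from $A$ to at
least $\nu\ge A+\Delta$, and $P'$ goes from at least $A+\Delta$ to at most $0$.

If $j<j'$, let $P$ have $a$ old and $b$ new edges. Since $s$ rises at scale $j$,
we have $\varphi_j(a,b)\ge\Delta$. Using $u_{2m-j'}\le u_{2m-j}$ and $j'\ge j+2$,
we obtain
\[
 \varphi_{j'}(a,b)\ge\frac{u_{j'}}{u_j}\,\varphi_j(a,b)
 \ge(K-1)^2\Delta\ge2\nu .
\]
Lift $P$ so that its initial height at scale $j'$ lies in $(-\nu,0]$. It then
ends above $\nu\ge\Delta$. The route $P'$ goes from at least $\Delta$ to at
most $0$, so we may take $A=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Initially all routes use only old edges, so every ingress rises at every scale.
Finally they use only new edges, so every ingress falls. All $km$ pairs must
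turn, and a safe schedule has at least $km$ rounds.

If $n\ge K$, choose the largest $m$ with $K^{2m-1}\le n$. Then
$3m\ge2m+1>\log n/\log K$, and $\log K\le4\log(k+1)$ gives the bound. If $k<n<K$,
then $\log n\le4\log(k+1)$, and the $k$ rounds of the reversed ring already
exceed the claimed bound.
\end{proof}

\section{An Upper Bound for Every Number of Ingresses}\label{sec:halving}

Like the Peacock algorithm for one route~\cite{LMS15,FLMS18}, we alternate
between diverting traffic and updating the routers that it has left. With
several ingresses, traffic diverted from one place may arrive in another that we
wanted to free. We control this by ordering the diversions along the new tree.

\begin{lemma}\label{lem:half}
In a trimmed instance, at least half of the pending routers can be deleted in at
most $8k$ safe rounds, leaving a trimmed instance.
\end{lemma}
\begin{proof}
\emph{Blocks.}
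Give the routers distinct ranks that decrease along new edges. A router is a
\emph{record} if its rank is smaller than that of every earlier router in its
segment. Cut the segments before every record. This yields \emph{blocks}
$I_1,\ldots,I_M$, numbered by increasing rank of their first routers
$x_1,\ldots,x_M$. The routers of $I_i$ have \emph{index} $i$, and $d$ has
index~$0$.

The router $x_i$ has the least rank in $I_i$. Consequently all later routers on
the new path from $x_i$ have index less than $i$. In particular, after any
deletions, the new successor of a pending $x_i$ has index less than $i$.

A block is \emph{final} if it is the last one of its segment. The old edge
leaving any other block leads to a smaller index. Divide the sequence
$I_1,\ldots,I_M$ into \emph{bands}: each final block is a band, and so is each
maximal interval of nonfinal blocks. There are fewer than $4k$ bands.

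\emph{Invariants.}
We process the bands in increasing order, using two rounds for each. When we
reach a band $\mathcal B$, the following statements hold.
\begin{enumerate}
\item Each block in $\mathcal B$ or a later band is either entirely deleted or
intact. In an intact block, only the first router can be an ingress or have an
old predecessor outside the block.
\item The final blocks of earlier bands are entirely deleted.
\item The old edge of a pending router in a nonfinal block leads to the next
router of that block or to a smaller index.
\end{enumerate}
They are true at the start.

\emph{Processing a band.}
Join two intact blocks $I_i,I_j$ of $\mathcal B$ if the new successor of $x_i$
lies in $I_j$. Every block is joined to at most one block of smaller index, so
this graph is a forest. Two-color it and select a color class containing at
least half of the pending routers of $\mathcal B$. In the first round, update the
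first routers of the selected blocks. In the second round, trim.

A cycle during the first round would use the new edge of a selected $x_i$ and
so reach an index below $i$. By~(2) and the definition of bands, all pending
routers of such indices lie in nonfinal blocks. By~(3), none of their available
edges increases the index. The cycle cannot return to $x_i$. Thus all states of
this round are acyclic.

The round redirects the traffic at each selected $x_i$ to a smaller index,
outside all selected blocks. This preserves~(3). By~(1), no route now enters the
rest of a selected block, so trimming deletes it. This gives~(2). Blocks of later
bands receive no new ingress or incoming old edge, so trimming keeps or deletes
each of them as a whole. This gives~(1). Every band loses at least half of its
routers.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Trim once and apply Lemma~\ref{lem:half} $\lceil\log n\rceil$ times. Fewer than
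$n$ routers are pending initially, so none remains. All steps take polynomial
time.
\end{proof}

\section{Matching the Lower Bound for
\texorpdfstring{$k\ge\log^5n$}{Many Ingresses}}\label{sec:fast}

Throughout this section, assume $k\ge(\log n)^5$ and put
\[
 L=\lceil\log n\rceil,\qquad h=\lfloor k^{1/65}\rfloor,
 \qquad\text{so that}\qquad h^{13}L^4=O(k).
\]
We may assume that $k$ exceeds a sufficiently large absolute constant, since
part~(b) covers bounded~$k$.

\subsection{Preparation and Proof Overview}

\paragraph{Strands.}
First set aside the routers that lie on no route of the final state. They keep
their old rules until one extra round at the end, which changes no route. Until
then we skip them: the old successor of a remaining router becomes the next
remaining router on its old path. The new tree is now the union of at most $k$
routes. Its non-destination routers can therefore be partitioned into at most
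$k$ paths of the new tree, called \emph{strands}. Trim the instance.

\paragraph{Runs.}
Identify the routers with distinct integers in $[0,2^L)$ so that every old edge
increases. Then $d$ is largest. We keep these numbers fixed, and old edges will
increase in all subsequent residual instances. A \emph{run} of a path in the new
tree is a maximal decreasing subpath. Deleting routers never increases the
number of runs of a path. Our measure of progress is the total number $t$ of
runs of the strands.

\paragraph{Phases.}
At the start of a \emph{phase}, cut the strands into $W\le t/h+k$ subpaths with
at most $h$ runs each, called \emph{windows}. A window is \emph{sorted} once it
has at most one run. The phase sorts all but $3W/h$ windows in $O(k)$ rounds.

The time needed to work on a window depends on how many old paths it is spread
over, which may be of order $k$. We therefore first sort a small random sample
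of windows, spending $O(k)$ rounds. After this, a typical window has work left
on only $h^{O(1)}$ old paths. We then process such windows in parallel, taking
care that the diverted routes do not spread this work out again.

\subsection{Clearing Parts of the New Tree}

A \emph{task} is a pair $(D,y)$, where $D$ is a nonempty set of pending routers,
$y$ is a router larger than all of them, and every new edge out of $D$ ends in
$D\cup\{y\}$. Its \emph{landings} are the heads of the increasing new edges with
tails in $D$. In particular, $y$ is a landing.

\begin{lemma}[Clearing]\label{lem:clear}
Let $(D_i,y_i)$ be tasks with disjoint sets $D_i$ whose union $D$ contains no
$y_i$. Suppose that $D$ is covered by disjoint old paths, called \emph{zones},
in which terminals and landings occur only as first routers. If every $D_i$
intersects at most $r$ zones, then $D$ can be deleted in $2r$ safe rounds.
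Afterwards, old edges still increase, and no route visits a pending router that
follows a router of $D$ in its zone.
\end{lemma}
\begin{proof}
In this proof, edges refer to the instance at the start. Call a router
\emph{waiting} if it has not yet updated. Repeat the following two rounds.
\begin{enumerate}
\item Every unfinished task \emph{fires}, that is, updates, the smallest waiting
router of its set $D_i$.
\item Update every waiting router of $D$ that follows a fired router in its
zone.
\end{enumerate}
Zones are increasing paths. Hence each repetition finishes $D_i$ within the zone
where it fired, and $r$ repetitions suffice.

Consider any partial completion. Let $x\in D_i$ be a fired router whose update
is complete. Let $z$ be the first router on its new path that is waiting or
equals $y_i$. We claim that $z$ is a landing and $z>x$. This is clear if
$z=y_i$. Otherwise $z\in D_i$ is still waiting, so it is larger than every
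router whose firing this task has completed. In particular $z>x$, and the path
from $x$ to $z$ contains an increasing edge. The head $z'$ of the last such edge
is a landing with $z'\ge z$. It is first in its zone, so it can update only by
being fired. Since $z'\ge z$, it is still waiting. Hence $z'=z$, proving the
claim. Call the passage from $x$ to $z$ a \emph{jump}.

Follow a route for as long as it consists of old edges and jumps. A router that
is not first in its zone is neither an ingress nor a landing, and its only old
predecessor is the previous router of the zone. So, apart from the interiors of
jumps, the route enters zones only at their first routers. The first updated
router that it meets in a zone must be a fired one, and there it makes another
jump. Thus the entire route consists of old edges and jumps. Both increase, so
the route reaches $d$.

At the end, an old edge into $D_i$ is redirected to the larger router $y_i$.
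Hence old edges increase and the state is acyclic. A route that enters a zone
leaves it no later than at its first router of $D$, which proves the last
assertion.
\end{proof}

\subsection{A Random Sample Localizes the Windows}

A router is \emph{loose} if, at the start of the phase, some later router of its
window is larger. A window \emph{meets} a set of routers if the set contains one
of its loose routers.

\begin{lemma}\label{lem:sample}
In at most $6k+1$ safe rounds, we can reach a trimmed instance whose pending
routers are partitioned into at most $3k$ old paths, called \emph{cells}, with
the following properties.
\begin{enumerate}[label=(\roman*)]
\item Only the first router of a cell can be an ingress or have an old
predecessor in another cell.
\item At most $h^2W/k$ windows meet any one cell.
\end{enumerate}
These rounds can be found in expected polynomial time.
\end{lemma}
\begin{proof}
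Draw $q=\lfloor k/h\rfloor$ windows independently and uniformly. In a sampled
window, take a maximal sequence $D$ of consecutive loose routers. It is followed
by a router $y$ of the window that is not loose. If the largest router of $D$
exceeded $y$, then a still larger router would come after $y$, making $y$ loose.
Hence $(D,y)$ is a task. Its landings are first routers of runs of the window.

Cut the segments before the first router of every run of a sampled window. This
gives at most $2k+qh\le3k$ zones. Apply Lemma~\ref{lem:clear} to all the tasks
above, with $r=3k$, and trim. What remains of a zone is a prefix that no sampled
window meets. The nonempty prefixes are the cells. Old edges and ingresses are
redirected only to landings, so~(i) holds.

For~(ii), consider a router $u$ of the instance before these rounds. Walk from
$u$ along its segment and list the windows in the order in which their loose
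routers first appear. If a cell starting at $u$ violates~(ii), then the list has
at least $\lfloor h^2W/k\rfloor+1$ members, and the sample misses that many
initial members. For a fixed $u$, the probability that $q-1$ independent draws
miss them is at most
\[
 (1-h^2/k)^{q-1}\le e^{-h/2}.
\]
This bound applies directly to each terminal. For the at most $h$ cut points
contributed by one draw, condition on that draw and use the other $q-1$. By the
union bound, (ii) fails with probability at most $3ke^{-h/2}\le1/2$. We can test
a sample before executing any round, and draw again if it fails.
\end{proof}

\subsection{Sorting Most Windows in Parallel}

For the rest of the phase, every pending router keeps its cell. The relation
``meets'' also remains as it was when the cells were formed. A cell need not
remain an old path, because routes will be diverted into it.

\paragraph{Entries and loads.}
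An \emph{entry} is a pending router that is an ingress or has an old predecessor
in another cell. Let $e(C)$ be the current number of entries in cell $C$, and let
$E=\sum_Ce(C)$. Initially $E\le3k$. The \emph{load} of a window is the sum of
$e(C)$ over the cells that it meets. Put $\lambda=15h^8L^2$.

\paragraph{Levels.}
For an unsorted window $A$, let $x$ be the last router of its first run and $y$
the first router of its second run. Then $x<y$. The \emph{level} of $A$ is the
least $\ell$ for which $x$ and $y$ lie in a common dyadic interval
$[a2^\ell,(a+1)2^\ell)$. We have $1\le\ell\le L$, with $x$ in the left half of
this interval and $y$ in the right half. Let $D(A)$ consist of the routers of the
first run that lie in this left half. Then $(D(A),y)$ is a task whose only landing
is $y$, and all routers of $D(A)$ are loose.

\paragraph{Passes.}
A \emph{pass} is specified by a level $\ell$ and a set $\Lambda$ of cells. It
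\emph{serves} every unsorted window $A$ such that
\begin{itemize}
\item $A$ has level $\ell$ and load at most $\lambda$;
\item the cell of its landing $y$ belongs to $\Lambda$; and
\item no other cell met by $A$ belongs to $\Lambda$.
\end{itemize}
The pass deletes $D(A)$ for all served windows and then trims. The conditions
on $\Lambda$ limit the creation of entries.

\begin{lemma}\label{lem:pass}
A pass can be executed in $4\lambda+1$ safe rounds, and it increases $E$ by at
most $k$.
\end{lemma}
\begin{proof}
\emph{Rounds.}
The instance is trimmed, so the old edges inside a cell $C$ form a forest whose
leaves are entries. Cut this forest before every entry and every router with
two or more predecessors in $C$. This yields at most $2e(C)$ increasing paths,
in which terminals occur only as first routers. Intersect each path with each
left half of a dyadic interval of length $2^\ell$, and use the nonempty
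intersections as zones. All landings lie in right halves, hence outside the
zones. Each $D(A)$ lies in a single left half and in cells met by $A$. It
therefore intersects at most $2\lambda$ zones. Apply Lemmas~\ref{lem:clear}
and~\ref{lem:trim}.

\emph{Entries.}
Describe the routes after the pass in terms of the instance before it. They
consist of old edges and of jumps from a router of some $D(A)$ to its landing.
Call an edge or jump a \emph{crossing} if some route uses it and its ends lie in
different cells. A jump that is a crossing leads from a cell outside $\Lambda$
to a cell in $\Lambda$. We show that at most $e(C)$ crossings leave a cell $C$,
where $e(C)$ is taken before the pass.

If $C\notin\Lambda$, routes enter $C$ only at its former entries. Each entry
determines how the route continues, and so accounts for at most one crossing out
of $C$. If $C\in\Lambda$, all crossings out of $C$ are old edges. Before the
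pass, each old edge out of $C$ was reached by following old edges inside $C$ from
an entry. Again there are at most $e(C)$ of them.

So there are at most $E$ crossings. After the pass, an old edge $(u,v)$ between
different cells is either a former old edge or a former old edge followed by a
jump. In both cases $v=[w]$ for the head $w$ of a crossing. This gives at most
$E$ entries, and the ingresses add at most $k$.
\end{proof}

\begin{lemma}\label{lem:sort}
Starting from the cells of Lemma~\ref{lem:sample}, at most $12h^5L^2$ passes
leave at most $3W/h$ windows unsorted. The passes can be found in polynomial
time.
\end{lemma}
\begin{proof}
\emph{Potential.}
Give a sorted window potential $0$, and a window with $\rho\ge2$ runs and level
$\ell$ potential $(\rho-2)L+\ell$. The total is initially at most $hLW$.

A deletion that lowers the number of runs of an unsorted window lowers its
potential. If deletions leave this number unchanged, then every run keeps a
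router and no two runs merge. In that case $x$ can only increase and $y$ can only
decrease, so the level does not grow. If moreover the window is served, its first
run loses all routers in the left half. Both $x$ and $y$ then lie in the right
half, and the level drops. Thus potentials never increase, and each served window
loses at least one unit.

\emph{Choosing a pass.}
Suppose that more than $3W/h$ windows are unsorted and that at most $12h^5L^2$
passes have been executed. By Lemma~\ref{lem:pass}, $E\le15h^5L^2k$. By
Lemma~\ref{lem:sample}(ii), the loads sum to at most
$Eh^2W/k\le\lambda W/h$. Hence at most $W/h$ windows have load above $\lambda$.
Likewise, there are at most $3h^2W$ pairs of a window and a cell that it meets.
Hence at most $W/h$ windows meet more than $3h^3$ cells.

More than $W/h$ unsorted windows belong to neither group, and at least $W/(hL)$
of them have a common level $\ell$. Put each cell into $\Lambda$ independently
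with probability $1/(6h^3)$. Each of these windows is served with probability at
least
\[
 \frac1{6h^3}\Bigl(1-\frac{3h^3}{6h^3}\Bigr)=\frac1{12h^3}.
\]
The method of conditional expectations finds a set $\Lambda$ that serves at least
$W/(12h^4L)$ windows. Each such pass lowers the total potential by at least this
amount, so there can be at most $12h^5L^2$ of them.
\end{proof}

\subsection{Completing the Schedule}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
A phase applies Lemma~\ref{lem:sample} and then Lemma~\ref{lem:sort}. It takes at
most
\[
 6k+1+12h^5L^2(4\lambda+1)=O(k+h^{13}L^4)=O(k)
\]
rounds and leaves a trimmed instance with increasing old edges. Sorted windows
have at most one run, and the others have at most $h$. The new number $t'$ of
runs of the strands therefore satisfies
\[
 t'\le W+\frac{3W}{h}\,h\le\frac{4t}{h}+4k .
\]
For $h\ge8$, this implies $t'-8k\le(4/h)(t-8k)$. Initially $t\le n$, so
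$O(\log n/\log k)$ phases bring $t$ down to at most $8k$.

If pending routers remain, they form one task with $y=d$. Every increasing new
edge starts at the last router of a run, so this task has at most $8k$ landings.
Cutting the segments before these landings gives at most $10k$ zones.
Lemma~\ref{lem:clear} deletes all pending routers in $20k$ rounds. One more round
updates the routers set aside at the start. Randomness is used only to find the
samples, so it affects the running time but not the safety or the bound on the
length of the schedule.
\end{proof}

\section{Consequences and Related Models}\label{sec:related}

\paragraph{When relaxation helps.}
Theorem~\ref{thm:main} determines for which numbers of ingresses relaxed loop
freedom has a better worst case than strong loop freedom.

\begin{corollary}\label{cor:regimes}
Let $1\le k=k(n)<n$. Then $R(n,k)$ is polylogarithmic in $n$ if and only if $k$
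is, and $R(n,k)=o(n)$ if and only if $k=o(n)$. If $k\ge n^\varepsilon$ for a
fixed $\varepsilon>0$, then $R(n,k)=\Theta(k)$.
\end{corollary}
\begin{proof}
Part~(a) gives $R(n,k)=\Omega(k)$. Part~(b) gives the first equivalence, and
part~(c) gives the last statement. For the second equivalence, use part~(b) when
$k\le\sqrt n$ and part~(c) otherwise.
\end{proof}

\begin{table}[htbp]
\centering
\small
\caption{Worst-case numbers of rounds for $n$ routers and one destination.}
\label{tab:compare}
\begin{tabularx}{\linewidth}{@{}lXl@{}}
\toprule
Setting & Rounds & Source\\
\midrule
Strong loop freedom & $\Theta(n)$ & \cite{LMS15,FLMS18}\\
Relaxed, one pair of paths & $O(\log n)$ & \cite{LMS15,FLMS18}\\
\addlinespace
Relaxed, trees, constant $k$ & $\Theta(\log n)$ & Theorem~\ref{thm:main}(a,b)\\
Relaxed, trees, any $k<n$ & $\Omega(k\log n/\log(k+1))$ and $O(k\log n)$
 & Theorem~\ref{thm:main}(a,b)\\
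Relaxed, trees, $k\ge\log^5n$ & $\Theta(k\log n/\log(k+1))$
 & Theorem~\ref{thm:main}(a,c)\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Paths versus trees.}
Table~\ref{tab:compare} compares the bounds. The closest earlier result is the
$O(\log n)$ guarantee of Peacock for one pair of paths~\cite{LMS15,FLMS18}.
Contracting updated routers and trimming unused ones both come from that work.
R\"acke, Schmid, and Vintan~\cite{RSV24} give exact and heuristic algorithms for
path pairs, as well as a lower bound on the approximation ratio of the earlier
algorithm.

Our lower bound concerns all schedules. For $k=1$ it transfers to the path pair
formed by the old and new routes of the ingress. Indeed, a schedule for this pair
extends to the trees with two extra rounds: update the routers off the old route
first, and the remaining routers off the new route last. So the worst-case order
$\log n$ is also necessary for paths.

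\paragraph{Worst-case length versus optimal length.}
Under strong loop freedom, it is NP-complete to decide whether three rounds
suffice for paths~\cite{LMS15,FLMS18} or two rounds suffice for
trees~\cite{Foerster26}. Maximizing the size of one round is NP-hard under either
safety condition~\cite{ALMS16}. Those results concern the optimum of a given
instance. Our algorithms meet a bound in terms of $n$ and $k$, and they may use
many more rounds than a particular instance needs.

\paragraph{Rollbacks, tags, and several policies.}
Lemmas~\ref{lem:union} and~\ref{lem:turn} do not use the fact that a router
switches only once. The $km$ rounds of Section~\ref{sec:lower} are therefore
necessary even if routers may move back and forth between their two rules. Packet
tags avoid the bound, at the price of storing both rule sets~\cite{RFRSW12}.
Dudycz, Ludwig, and Schmid~\cite{DLS16} consider several policies with separate
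rules and minimize interactions with switches. In our model all ingresses share
one rule per router. The survey~\cite{FSV19} describes further variants.

\paragraph{Origins of the techniques.}
The two trees of Section~\ref{sec:lower} can be viewed as closed curves on a
torus, and the vectors $\gamma_j$ come from a continued fraction expansion. The
construction was suggested by the logarithmic relation between intersection
numbers and distances in the curve complex~\cite{Hempel01}, although the proof
uses no topology. The probability estimate in Lemma~\ref{lem:sample} is a
standard $\varepsilon$-net argument~\cite{HW87}.

\paragraph{Limitations.}
When $k$ grows but stays below $\log^5n$, our bounds differ by a factor of order
$\log k$, and we do not know which of them is closer to the truth. The exponent
$5$ has not been optimized. The constants in part~(c) are very large, so part~(b)
is the relevant algorithm for networks of realistic size. Safety refers to
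instantaneous forwarding states and not to packets in flight. Finally, we do not
settle the complexity of two-round feasibility for trees with chosen ingresses.

\end{document}
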